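\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hits}{\mathrm{hits}}
\newcommand{\Gcl}{G^{\mathrm{clash}}}
\newcommand{\Gpar}{G^{\mathrm{parity}}}

\title{Limited Context Loses Almost Every Constituent:\\ Tight Bounds from Constant-Size Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural constituency parsers commit to a bracket after seeing only part of the sentence. \citet{li2021} proved that, for each look-ahead $L$ and each $\epsilon>0$, some probabilistic context-free grammar (PCFG) prevents such parsers from finding the max-likelihood parse with probability $\epsilon$. Their grammar is at least as large as its sentences are long, and a parse counts as a failure as soon as one bracket is wrong.

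We determine how much of the parse is lost. We give \emph{one fixed} PCFG, with three terminals, on which every parser with look-ahead $L$ recovers in expectation at most $4L+O(1)$ of the $n-1$ constituents of a sentence of length $n$. This holds for all $L$ and $n$ at once. Conversely, $L+1$ constituents can be recovered on every PCFG when $L\le n-2$, so the worst-case F1 score is $\Theta((L+1)/n)$. The limitation extends to \emph{bidirectional} models: on a second grammar of constant size, with suitably chosen rule probabilities, a parser that passes $b$ bits across each position recovers only $O((b+\log n)\log^3 n)$ constituents. Finally, the worst-case probability of recovering the whole parse decays exponentially in $n-L$, and the optimal base is $4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two families of neural models have been especially influential in constituency parsing. One scores the boundaries between adjacent words by a \emph{syntactic distance} and splits the sentence recursively at the highest score \citep{shen2018,shen2019}. The other assembles the tree by a sequence of stack \emph{transitions} \citep{dyer2016}. When either is part of a language model, it reads from left to right and decides before the sentence has ended.

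\citet{htut2018} suspected that this restricts the syntax such models can express, and \citet{li2021} proved it for probabilistic context-free grammars (PCFGs). For each look-ahead $L$ and each $m$, they build a PCFG with $m$ equally likely sentences, of which a left-to-right parser can parse at most one correctly.

That theorem leaves three ways out. First, the grammar has $2m+L+1$ terminals and sentences of length $m+L+2$, so the difficulty might vanish for grammars that are small relative to their sentences. Second, the theorem concerns exact recovery, whereas parsers are evaluated by the F1 score, and a parser that is never exactly right can have F1 close to $1$. Third, it does not apply to a model that also reads backwards. This leads to our question:

\emph{If the grammar has constant size, how many constituents of the max-likelihood parse can a model with limited context recover?}

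For look-ahead $L$, the worst-case answer is $\Theta(L+1)$, however long the sentence is. A parser can always get the last few constituents right, since it builds them with the whole sentence in view. We exhibit a fixed PCFG on which this is the best possible, up to a constant factor. The bound holds for parsers that have unlimited memory and computation, use randomness, and are told the sentence length in advance. For bidirectional parsers, the number of bits passed across a position plays the role of $L$, up to logarithmic factors.

A small grammar has few terminals, so it cannot name the correct parse with one revealing word. Our grammars instead use the end of the sentence as an \emph{address}, which the max-likelihood parse looks up in the rest of the sentence. These are worst-case constructions. They show what limited context can guarantee, and make no prediction about scores on a particular treebank.

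\section{Overview of Results}\label{sec:overview}

Throughout, a sentence $W=w_1\dots w_n$ is drawn from a PCFG in Chomsky normal form, conditioned on its length unless we say otherwise. Its parse has $n-1$ constituents of two or more words. The results cover syntactic distances, including those of the ON-LSTM of \citet{shen2019}, and transition-based parsers.

\subsection{Bounded look-ahead}

\begin{theorem*}[Informal, main result]
There is a fixed PCFG on which, for all $n$ and $L$, every left-to-right parser with look-ahead $L$ recovers at most $4L+O(1)$ constituents in expectation. On every PCFG, some syntactic distance with look-ahead $L$ recovers at least $\min(L+1,n-1)$.
\end{theorem*}

The formal statements are Theorems~\ref{thm:positive} and~\ref{thm:main}. They imply the three negative theorems of \citet{li2021}, with F1 in place of exact recovery and with a set of rules that depends on neither $L$ nor $\epsilon$ (Corollary~\ref{cor:uncond}). The grammar is ambiguous, but F1 can vanish without ambiguity: a fixed unambiguous PCFG allows only $2L+O(\sqrt n)$ constituents (Theorem~\ref{thm:unamb}).

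\subsection{Bidirectional context}

A bidirectional recurrent network sees every token, but only a limited number of bits cross any given position. We call this number the \emph{bandwidth}.

\begin{theorem*}[Informal, limitation of bidirectional parsing]
There is a fixed set of rules such that, for all $n$ and $b$, some choice of rule probabilities limits every parser of bandwidth $b$ to $O((b+\log n)\log^3 n)$ constituents in expectation.
\end{theorem*}

A constant F1 score therefore needs bandwidth $\Omega(n/\log^3 n)$, nearly enough to transmit the whole sentence. See Theorem~\ref{thm:bandwidth}.

\subsection{Exact recovery}

In terms of the sentence length, the success probability in \citet{li2021} is at most $1/(n-L-2)$. The true worst case is exponentially small.

\begin{theorem*}[Informal, optimal rate for exact recovery]
For every $\theta<4$, there is a fixed unambiguous PCFG on which look-ahead $L$ yields the whole parse with probability $O(\theta^{-(n-L)})$. On every PCFG, probability $4^{-(n-L)}$ is achievable.
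\end{theorem*}

See Theorems~\ref{thm:positive} and~\ref{thm:exact}.

\subsection{The counterexample family}\label{sec:family}

From \citet{li2021} we take the idea that the end of the sentence should decide the position of an earlier split. They use a separate terminal for each position. We let all positions compete for the highest likelihood.

We write $X\to a\,a'$ for the rule $X\to P_aP_{a'}$, and $X\to a\,(Y\,a')$ for the rule $X\to P_aH_{Y,a'}$. The auxiliary rules $P_a\to a$ and $H_{Y,a'}\to YP_{a'}$ have probability $1$.

\begin{definition}[Addressed PCFG]\label{def:family}
Let $\pi$ be a distribution with full support on a finite alphabet $\Sigma$, and let $0<q<1$. Take a deterministic finite automaton that reads pairs $(a,a')\in\Sigma^2$, with initial state $e_0$ and partial transition function $\eta$. The grammar has start symbol $S$, non-terminals $F_1,F_2$, and a non-terminal $M_e$ for each state $e$. For all $a,a'\in\Sigma$ and $f,f'\in\{1,2\}$, its rules are
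\[
\begin{array}{lll}
S\to F_1M_{e_0} & \text{w. prob. } 1, &\\[2pt]
X\to a\,a' & \text{w. prob. } (1-q)\pi(a)\pi(a') & \text{for } X=F_1,F_2,M_e,\\[2pt]
F_{f'}\to a\,(F_f\,a') & \text{w. prob. } \tfrac q2\,\pi(a)\pi(a'), &\\[2pt]
M_e\to a\,(M_{\eta(e,a,a')}\,a') & \text{w. prob. } q\,\pi(a)\pi(a') & \text{if $\eta(e,a,a')$ is defined},\\[2pt]
M_e\to a\,(F_f\,a') & \text{w. prob. } \tfrac q2\,\pi(a)\pi(a') & \text{otherwise}.
\end{array}
\]
\end{definition}

The root splits the sentence in two, and each part is generated from the outside in. In the right part, the automaton compares the tokens after the split with the last tokens of the sentence, read backwards. Every recursive step that is not a move of the automaton spends a fair coin on choosing $F_1$ or $F_2$. The likeliest parse therefore puts the split where the automaton survives longest. The coins sum out of the probability of the sentence, so the tokens are independent and a prefix gives no warning of what follows. We use two instances.

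\begin{definition}[Clash grammar]
In $\Gcl_q$, the distribution $\pi$ is uniform on $\Sigma=\{0,1,2\}$. The automaton has one state, and it can read $(a,a')$ exactly when $a\ne a'$. In Chomsky normal form this grammar has $16$ non-terminals and $88$ rules.
\end{definition}

\begin{definition}[Parity grammar]
In $\Gpar_{\delta,q}$ there are four terminals. Under $\pi$, a terminal $a$ carries a uniform bit $\bar a$ and is independently \emph{marked} with probability $\delta$. The automaton has states $0$ and $1$ and starts in $0$. On $(a,a')$ it moves from $e$ to $e'=e+\bar a\bar a' \bmod 2$, except that the move is undefined if $a'$ is marked and $e'=1$.
\end{definition}

\begin{remark}
Reversing the right-hand side of every rule gives the corresponding results for parsers that read from right to left.
\end{remark}

\section{Related Works}\label{sec:related}

The closest work is \citet{li2021}. Besides the negative results above, it shows that full context suffices for every PCFG. We know of no later strengthening of its bounds. \citet{dyer2019} identify a different obstacle: the tree decoder used by \citet{shen2018,shen2019} cannot produce every binary tree, whatever the context. Like \citet{li2021}, we analyze the decoder that scores boundaries between words, which can produce them all.

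It has been known since \citet{knuth1965} that some unambiguous grammars are not LR($k$) for any $k$. This says that a deterministic left-to-right parser must err on some sentence. It does not say how often, or on how many constituents. The effect of look-ahead on accuracy has been measured on treebanks by \citet{henderson2004} and, for strictly incremental neural parsers, by \citet{ezquerro2024}. \citet{nederhof2014} design deterministic parsers whose actions follow the probabilities of a PCFG.

Our treatment of bidirectional models uses the standard simulation of a sequence model by a communication protocol; see, for example, \citet{sanford2023}, \citet{bhattamishra2024} and \citet{zubic2026}. The underlying hard function is the inner product modulo $2$ \citep{chor1988}. What we add is a grammar of constant size in which nearly every constituent inherits that hardness.

\section{Preliminaries}\label{sec:prelim}

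\subsection{Grammars and scores}

All PCFGs are in Chomsky normal form. The probability of a parse is the product of the probabilities of its rules, and the probability of a sentence is the sum over its parses. We write $\Prob_n$ and $\E_n$ for probability and expectation over sentences conditioned on length $n$, for lengths of positive probability. Logarithms are to base $2$.

A \emph{span} is an interval $[i,j]$ with $1\le i<j\le n$, and it \emph{ends at} $j$. A \emph{bracketing} is a set of spans, any two of which are nested or disjoint. It has at most $n-1$ spans, with equality for binary trees. We ignore labels and identify a parse with its bracketing. A \emph{parser} $\mathcal P$ maps each sentence $W$ to a bracketing $\mathcal P(W)$.

\begin{definition}[Recovered constituents]
We set $\hits=\max_T|\mathcal P(W)\cap T|$, where $T$ ranges over the max-likelihood parses of $W$.
\end{definition}

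Ties between parses are thus resolved in the parser's favor. The F1 score against any max-likelihood parse $T$ satisfies
\[
\mathrm{F1}=\frac{2\,|\mathcal P(W)\cap T|}{|\mathcal P(W)|+n-1}\le\frac{2\,\hits}{n-1}.
\]
We state our limitations for deterministic parsers. They extend to randomized parsers by conditioning on the random seed.

\subsection{Parsers with limited context}

A \emph{syntactic distance} assigns a real number $d_t$ to the boundary between $w_{t-1}$ and $w_t$, for $2\le t\le n$. Starting from $[1,n]$, each span $[i,j]$ is split into $[i,t-1]$ and $[t,j]$ at the $t\in\{i+1,\dots,j\}$ with largest $d_t$. Ties are broken by a fixed order of the positions.

A \emph{transition-based parser} uses the actions NT, which opens a constituent, SHIFT, which adds the next token, and REDUCE, which closes the innermost open constituent. At position $t$ it issues a sequence of actions that includes the SHIFT of $w_t$. In both models we call the output at position $t$ the \emph{decision at $t$}.

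\begin{definition}[Look-ahead]
A parser has \emph{look-ahead} $L\ge0$ if, for all $n$ and $j$, the set of its spans that end at $j$ is a function of the first $\min(n,j+1+L)$ tokens. The function may depend on $n$ and $j$.
\end{definition}

\begin{definition}[Bandwidth]
A parser has \emph{bandwidth} $b$ at length $n$ if the following holds for each $1\le c<n$. Give $w_1\dots w_c$ to Alice and $w_{c+1}\dots w_n$ to Bob. Then there is a deterministic protocol, exchanging at most $b$ bits in any number of rounds, after which Alice knows all of the parser's spans that end before $c$.
\end{definition}

Look-ahead $L$ implies bandwidth $L\lceil\log|\Sigma|\rceil$, since Bob can send his first $L$ tokens.

\begin{lemma}\label{lem:models}
For a syntactic distance or a transition-based parser, the spans that end at $j$ are determined by $n$ and the decisions at positions at most $j+1$.
\end{lemma}

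\begin{proof}
A transition-based parser closes every constituent ending at $j$ before it shifts $w_{j+1}$.

For a distance, rank the positions by $d_t$ and the tie-breaking order, and give positions $1$ and $n+1$ infinite rank. Let $k$ be the top-ranked position among $i+1,\dots,j$. The recursion keeps $w_i\dots w_j$ together until it splits some span $[i',j']\supseteq[i,j]$ at $k$. Then $k$ is top-ranked among $i'+1,\dots,j'$, while $i'$ and $j'+1$ outrank $k$. Hence $[i,j]$ is produced if and only if both $i$ and $j+1$ outrank $k$.
\end{proof}

If the decision at $t$ depends only on $n$, $t$ and $w_1\dots w_{t+L}$, the parser therefore has look-ahead $L$. This includes the models in Theorems 2, 4 and 5 of \citet{li2021}; the ON-LSTM has $L=0$.

Now take a network with $\ell$ bidirectional recurrent layers, arbitrary update maps, and $\sigma$ bits of state per layer and direction. Let the decision at $t$ be any function of the top-layer outputs at positions at most $t$. This parser has bandwidth $2\ell\sigma$. Indeed, layer by layer, Alice and Bob exchange the two states that cross the cut, after which Alice knows the decisions at positions at most $c$.

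\subsection{Two standard tools}

\emph{Bounded differences} \citep{mcdiarmid1989}. Let $g$ be a function of at most $n$ independent variables, and suppose that changing one variable changes $g$ by at most $\gamma$. Then $\Prob(g\ge\E g+u)\le\exp(-2u^2/(n\gamma^2))$ for $u>0$.

\medskip\noindent
\emph{Rectangles and Lindsey's lemma} \citep{chor1988,kushilevitz1997}. The transcripts of a deterministic $b$-bit protocol partition the inputs into at most $2^b$ \emph{rectangles}, that is, products of a set of Alice's inputs and a set of Bob's. Let $x$ and $y$ be independent uniform bit vectors. Let $\chi=(-1)^{\langle x',y'\rangle}$, where $x'$ and $y'$ each list $m$ distinct coordinates of $x$ and $y$. Then every rectangle $\mathcal R$ satisfies
\begin{equation}\label{eq:lindsey}
\bigl|\E[\mathbf 1_{\mathcal R}\,\chi]\bigr|\le 2^{-m/2}\sqrt{\Prob(\mathcal R)}.
\end{equation}

\subsection{Parses of an addressed PCFG}

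Sentences of an addressed PCFG have even length $n\ge4$. A \emph{split} is a number $s\in\{2,4,\dots,n-2\}$. All parses in which the left child of the root covers $[1,s]$ have the same bracketing $Z_s$. It consists of the root $[1,n]$ and two chains of nested spans:
\begin{align*}
\text{\emph{left} spans:}\quad &[i,j]\subseteq[1,s] &&\text{with } i+j\in\{s+1,\,s+2\},\\
\text{\emph{right} spans:}\quad &[i,j]\subseteq[s+1,n] &&\text{with } i+j\in\{n+s+1,\,n+s+2\}.
\end{align*}
Since $s$ is even, the sum $i+j$ determines $s$. We will use two consequences of this description.
\begin{itemize}
\item[(Z1)] A span other than the root belongs to $Z_s$ for at most one $s$.
\item[(Z2)] Apart from the root, at most two spans of $Z_s$ end at any given position.
\end{itemize}

Write $y_t=w_{n+1-t}$ for the sentence read backwards. Let $\mu_s$ be the largest $k\le(n-s)/2-1$ such that the automaton can read $(w_{s+1},y_1),\dots,(w_{s+k},y_k)$. In particular,
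\begin{equation}\label{eq:cap}
\mu_s\ge k\quad\Longrightarrow\quad s+k\le n-k-2 .
\end{equation}
Let $A=A(W)$ be the set of splits that maximize $\mu_s$.

\begin{lemma}\label{lem:parses}
In an addressed PCFG, the max-likelihood parses of $W$ have the bracketings $Z_s$ with $s\in A$. Under $\Prob_n$ the tokens are independent with law $\pi$. The length equals $2h$ with probability $(h-1)(1-q)^2q^{h-2}$, for $h\ge2$.
\end{lemma}

\begin{proof}
Let $n=2h$. A parse with split $s$ uses two rules of the form $X\to a\,a'$ and $h-2$ recursive rules. Exactly $\mu_s$ of the latter are moves of the automaton, and each of the others involves a free choice of $f\in\{1,2\}$. So there are $2^{h-2-\mu_s}$ parses with split $s$, each of probability
\[
2^{-(h-2-\mu_s)}(1-q)^2q^{h-2}\prod_{t=1}^n\pi(w_t).
\]
This is largest exactly when $s\in A$. Summing over the parses and the $h-1$ splits gives $W$ the probability $(h-1)(1-q)^2q^{h-2}\prod_t\pi(w_t)$.
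\end{proof}

\section{Representational Power of Bounded Look-Ahead}\label{sec:lookahead}

\subsection{What is possible on every grammar}

\begin{theorem}[Guarantees for every PCFG]\label{thm:positive}
Take any PCFG, choose a max-likelihood parse $T$ for each sentence, and let $n\ge2$ and $L\ge0$. There are syntactic distances, with $d_t$ depending only on $n$, $t$ and $w_1\dots w_{\min(n,t+L)}$, that achieve each of the following.
\begin{enumerate}
\item[(a)] On every sentence of length $n$, at least $\min(L+1,n-1)$ spans of $T$ are recovered.
\item[(b)] If $n\ge L+2$, all of $T$ is recovered with $\Prob_n$-probability at least $4^{-(n-L-2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha_T(t)$ be the left end of the span of $T$ that is split between $w_{t-1}$ and $w_t$. Given integers $\alpha(t)$, put $d_t=-\alpha(t)+t/(n+1)$. Suppose that $\alpha_T(t)\le\alpha(t)\le t-1$ for all $t$. We claim that $[i,j]\in T$ is recovered if $j=n$ or $\alpha(j+1)=\alpha_T(j+1)$.

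Let $i<k\le j$, so that $\alpha(k)\ge\alpha_T(k)\ge i$. If $i>1$, then $\alpha(i)\le i-1$ and hence $d_i>d_k$. If $j<n$, the span split between $w_j$ and $w_{j+1}$ contains $[i,j]$, so $\alpha(j+1)\le i$. As $j+1>k$, this gives $d_{j+1}>d_k$. The criterion in the proof of Lemma~\ref{lem:models} now proves the claim.

Positions $t\ge n-L$ see the whole sentence, and there we set $\alpha(t)=\alpha_T(t)$. For (a), set $\alpha(t)=t-1$ elsewhere. Each of the $\min(L+1,n-1)$ positions $t\ge\max(2,n-L)$ splits a different span of $T$. That span ends at some $j\ge t$, so it is recovered.

For (b), let $u=n-L-2$ and let $\rho_j$ be the number of spans of $T$ ending at $j$. The vector $(\rho_1,\dots,\rho_u)$ determines the spans that end at or before $u$: push the tokens onto a stack, and merge the top two items $\rho_j$ times after pushing $w_j$. It therefore determines $\alpha_T(2),\dots,\alpha_T(u+1)$, because $\alpha_T(t)$ is the left end of the longest span ending at $t-1$, or $t-1$ if there is none. The entries sum to at most $u$, so the vector takes at most $\binom{2u}{u}\le4^u$ values. Fix $\alpha(2),\dots,\alpha(u+1)$ according to the most probable value. Whenever that value occurs, $\alpha=\alpha_T$ and all of $T$ is recovered.
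\end{proof}

\subsection{A fixed grammar on which little more is possible}

\begin{theorem}[Tight limitation of bounded look-ahead]\label{thm:main}
There is an absolute constant $C$ with the following property. For every $q\in(0,1)$, every even $n\ge4$ and every $L\ge0$, each parser with look-ahead $L$ satisfies
\[
\E_n[\hits]\le 4L+C\qquad\text{on }\Gcl_q .
\]
\end{theorem}

In particular, the single PCFG $\Gcl_{1/2}$ serves for all $n$ and $L$. By (Z1), each predicted span is a bet on one split. We will show that a bet placed $2\log n$ tokens before the end wins with probability $O(1/n)$. For this we must rule out that the visible text favors some split, by leaving it as the best match for unusually many addresses.

Since $\hits<n$, we may assume that $n$ exceeds a large absolute constant. We have not tried to make $C$ small. Put
\[
p=\tfrac23,\qquad k_0=\lceil 1.5\log n\rceil,\qquad K=\lceil2\log n\rceil .
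\]
As $\log(3/2)=0.5849\ldots$, we have $n^{-0.88}\le p^{k_0}\le n^{-0.87}$ and $p^K\le1/n$.

Two words of the same length \emph{clash} if they differ in every position. For $k\le K$, a \emph{$k$-window} is a factor $w_{s+1}\dots w_{s+k}$ with $s$ even and $2\le s\le n/2-K$. A word of length $k$ is \emph{served} if it clashes with some $k$-window. This depends only on the first half of the sentence, and
\begin{equation}\label{eq:served}
y_1\dots y_k\text{ is served}\quad\Longrightarrow\quad\max_s\mu_s\ge k .
\end{equation}
A word $x\in\Sigma^k$ clashes with $2^k$ words. Let $U(x)$ be the fraction of those words that are not served.

\begin{lemma}[No split is favored]\label{lem:good}
With probability at least $1-1/n$, the following event $\mathcal G$ holds:
\begin{enumerate}
\item[(i)] every word of length $k_0$ is served, and
\item[(ii)] $U(x)\le\exp(-np^k/144)+n^{-1/5}$ for all $k_0\le k\le K$ and all $x\in\Sigma^k$.
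\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k_0\le k\le K$ and $x\in\Sigma^k$. Call a $k$-window \emph{far} if it differs from $x$ in at least $k/2$ positions. Fix a word $z$ that clashes with $x$, and let $I_s$ indicate that the window at $s$ is far and clashes with $z$.

The window clashes with $z$ with probability $p^k$. Given this, each of its letters independently agrees with $x$ with probability $1/2$. Hence $p^k/2\le\E I_s\le p^k$. The windows at $s$ and $s+2l$ together cover $k+\min(2l,k)$ positions. If both clash with $z$, each of those positions avoids a prescribed letter. So $\E[I_sI_{s+2l}]\le p^k(p^{2l}+p^k)$.

The first half of the sentence contains $\lfloor n/(8K)\rfloor\ge n/(9K)$ consecutive blocks of length $4K$, numbered $v=0,1,\dots$. The sum $Y_v=\sum_{l=1}^KI_{4Kv+2l}$ depends only on block $v$, and
\[
\E Y_v\ge \frac{Kp^k}2,\qquad
\E Y_v^2\le Kp^k\Bigl(1+2\sum_{l\ge1}p^{2l}+Kp^k\Bigr)\le4Kp^k .
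\]
By Cauchy--Schwarz, $\Prob(Y_v>0)\ge(\E Y_v)^2/\E Y_v^2\ge Kp^k/16$. The blocks are independent, so
\begin{equation}\label{eq:nofar}
\Prob(\text{no far window clashes with }z)\le\exp(-np^k/144).
\end{equation}
Every $z$ clashes with some $x$. Thus (i) fails with probability at most $3^{k_0}\exp(-n^{0.12}/144)=o(1/n)$.

For (ii), let $g$ be the fraction of the words clashing with $x$ that clash with no far window. Then $U(x)\le g$, and $\E g\le\exp(-np^k/144)$ by \eqref{eq:nofar}. A window that differs from $x$ in $\Delta$ positions clashes with exactly $2^{k-\Delta}$ of the words that clash with $x$. A far window therefore accounts for a fraction at most $2^{-k/2}\le n^{-3/4}$ of them. Each token lies in at most $K$ windows, so changing it changes $g$ by at most $Kn^{-3/4}$. The bounded differences inequality gives
\[
\Prob\bigl(g\ge\E g+n^{-1/5}\bigr)\le\exp\bigl(-2n^{1/10}/K^2\bigr).
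\]
There are at most $K3^K=n^{O(1)}$ pairs $(k,x)$, so (ii) also fails with probability $o(1/n)$.
\end{proof}

\begin{lemma}[Guessing the split]\label{lem:guess}
Let $1\le r\le K$, and let $\hat s$ be a split determined by the first $n-r$ tokens. Then
\[
\Prob_n(\mathcal G,\ \hat s\in A)\le p^r+n^{-0.87}.
\]
If $r=K$, this probability is at most $C_1/n$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Let $k\le r$. If $\mu_{\hat s}\ge k$, then $w_{\hat s+1}\dots w_{\hat s+k}$ lies within the first $n-k$ tokens by \eqref{eq:cap}, and it clashes with $y_1\dots y_k$. Conditioning on the first $n-k$ tokens gives
\begin{equation}\label{eq:survive}
\Prob_n(\mu_{\hat s}\ge k)\le p^k .
\end{equation}
On $\mathcal G$, every $s\in A$ has $\mu_s\ge k_0$, by (i) and \eqref{eq:served}. Taking $k=\min(r,k_0)$ proves the first bound.

Now let $r=K$. By \eqref{eq:survive}, the case $\mu_{\hat s}\ge K$ contributes at most $1/n$. It remains to bound, for $k_0<k\le K$, the probability of
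\[
\mathcal B_k=\mathcal G\cap\{\hat s\in A,\ \mu_{\hat s}=k-1\}.
\]
Condition on the first $n-k$ tokens. They determine $\mathcal G$, $\hat s$ and the served words. If $\mathcal B_k$ is still possible, then by \eqref{eq:cap} they also determine $x=w_{\hat s+1}\dots w_{\hat s+k-1}$. On $\mathcal B_k$, the uniformly random word $y_1\dots y_k$ clashes with $x0$ or with $x1$. It is not served, by \eqref{eq:served}. The conditional probability is thus at most $p^k(U(x0)+U(x1))$, and (ii) yields
\[
\Prob_n(\mathcal B_k)\le\frac2n\cdot np^k\exp(-np^k/144)+2p^kn^{-1/5}.
\]
The numbers $\xi=np^k$ form a geometric progression, and $\xi\exp(-\xi/144)=O(\min(\xi,1/\xi))$. So the first terms sum to $O(1/n)$. The second terms sum to at most $6p^{k_0}n^{-1/5}\le6/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D=L+1$. For each sentence, choose $s\in A$ attaining the maximum in the definition of $\hits$. A \emph{hit} is a span of $\mathcal P(W)\cap Z_s$ other than the root. The root and the complement of $\mathcal G$ together contribute at most $2$ to $\E_n[\hits]$. We count the hits on $\mathcal G$ according to the distance $t=n-j$ from their right end $j$ to the end of the sentence.

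\emph{Case 1: $t<2D$.} By (Z2) there are at most $4D$ such hits.

\emph{Case 2: $t\ge D+K$.} The predicted spans in this range are determined by the first $n-K$ tokens. List them lexicographically. For $1\le u\le n$, let $\hat s_u$ be the split whose bracketing contains the $u$-th span. It is unique by (Z1), and we set $\hat s_u=2$ if there is no such span or split. The number of hits in this range is at most $\sum_u\mathbf 1[\hat s_u\in A]$. By Lemma~\ref{lem:guess}, its expectation on $\mathcal G$ is at most $C_1$.

\emph{Case 3: $2D\le t<D+K$.} Here $r=t-D$ satisfies $t/2\le r<K$, and the predicted spans ending at $j$ are determined by the first $n-r$ tokens. Few tokens are hidden, and the parser could bet on many splits at once. We use the fact that its spans cannot cross.

Among all hits that are right spans, set aside those with the largest right end. There are at most two. Let $i_j$ be the smallest left end of a predicted span ending at $j$, or $i_j=j$ if there is none. We claim that if a remaining hit $[i,j]$ ends at $j=n-t$, then
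\begin{equation}\label{eq:cands}
j\le s\le n-2\qquad\text{or}\qquad i_j-t-2\le s\le i_j-1 .
\end{equation}
The first alternative holds if $[i,j]$ is a left span. Suppose it is a right span. Then $i_j\le i\le s+t+2$. It is also contained in a hit $[i^*,j^*]$ that was set aside, with $i^*\ge s+1$ and $j^*>j$. The predicted spans $[i_j,j]$ and $[i^*,j^*]$ intersect, so the second contains the first. Thus $i_j\ge s+1$, which proves the claim.

At most $2t+1$ splits satisfy \eqref{eq:cands}, and they are determined by the first $n-r$ tokens. Apply Lemma~\ref{lem:guess} to each of them and use (Z2). The expected number of hits in this case, on $\mathcal G$, is at most
\[
2+\sum_{t=2}^{2K}2(2t+1)\bigl(p^{t/2}+n^{-0.87}\bigr)=O(1).
\]
The three cases cover all $t$, and they add up to $4D+O(1)$.
\end{proof}

We can now remove the conditioning on length.

\begin{corollary}[Unconditioned sentences]\label{cor:uncond}
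For a sentence drawn from $\Gcl_q$, every parser with look-ahead $L$ has expected F1 at most $(4L+C)(1-q)$. The same bound holds for the probability that it returns a max-likelihood parse.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:parses},
\[
\E\Bigl[\frac1{n-1}\Bigr]=\sum_{h\ge2}\frac{h-1}{2h-1}(1-q)^2q^{h-2}\le\frac{1-q}2 .
\]
Combine this with $\mathrm{F1}\le2\,\hits/(n-1)$ and Theorem~\ref{thm:main}. A correct parse has $\mathrm{F1}=1$.
\end{proof}

\begin{remark}
Taking $1-q<\epsilon/(4L+C)$ gives Theorems 2, 4 and 5 of \citet{li2021} with the same $88$ rules for all $L$ and $\epsilon$. In this unconditioned form the probabilities must depend on $L$. Under a fixed distribution, the whole sentence is within view with probability tending to $1$ as $L\to\infty$.
\end{remark}

\subsection{An unambiguous grammar}

\begin{theorem}[Limitation without ambiguity]\label{thm:unamb}
There is an unambiguous PCFG with two terminals on which, for all $n\ge2$ and $L\ge0$, every parser with look-ahead $L$ has $\E_n[\hits]\le2L+4+8\sqrt n$.
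\end{theorem}

\begin{proof}
For $a\in\{0,1\}$, take the rules $X\to XP_0$ and $X\to a$ with probability $1/4$ each, and $X\to a\,(X\,1)$ and $X\to a\,1$ with probability $1/16$ each. The start symbol has the same right-hand sides and probabilities as $X$. The length and the end tokens of a string determine which rule applies. So every binary string of length $n$ has exactly one parse, of probability $4^{-n}$, and $\Prob_n$ is uniform.

Let $N_j$ be the number of ones in $w_{j+1}\dots w_n$, and put $t=n-j$ and $D=L+1$. Going down the tree, a token is removed on the left exactly when a $1$ is removed on the right. Hence a span $[i,j]$ of the parse has $N_j\in\{i-1,i-2\}$, and in particular $i\le t+2$. Call a predicted span \emph{eligible} if $i\le t+2$.

For $t>D$, given the first $j+D$ tokens, $N_j$ is a constant plus a $\mathrm{Binomial}(t-D,1/2)$ variable. Each of its values has probability at most $(t-D)^{-1/2}$. Put $\phi(t)=1$ for $t\le D$ and $\phi(t)=\min(1,2/\sqrt{t-D})$ otherwise. Then
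\[
\E_n[\hits]\le\E_n\sum_{\text{eligible }[i,j]}\phi(n-j).
\]
A bracketing has at most $n-m+1$ spans of length at least $m$. This is clear for $m\le2$. For $2<m\le n$, extend the bracketing to a binary tree and take a minimal span of length at least $m$; it contains at least $m-2$ spans of length below $m$. Eligible spans with $t\le\tau$ have length at least $n-2\tau-1$, so there are at most $2(\tau+1)$ of them. Since $\phi$ is nonnegative and nonincreasing, the sum is at most $2\sum_{t=0}^{n}\phi(t)\le2(D+1)+8\sqrt n$.
\end{proof}

\section{Representational Power of Bidirectional Parsers}\label{sec:bidirectional}

In the clash grammar the address is typically only $O(\log n)$ tokens long, so a backward pass could carry it to the left. In the parity grammar, each bit of the comparison between a split and the address is an inner product that is too long to communicate.

\begin{theorem}[Limitation of bounded bandwidth]\label{thm:bandwidth}
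There is an absolute constant $C'$ with the following property. Let $n\ge4$ be even, $b\ge0$, $q\in(0,1)$ and
\[
0<\delta\le\frac1{(b+3\log n)\log n}.
\]
On $\Gpar_{\delta,q}$, every parser with bandwidth $b$ at length $n$ has $\E_n[\hits]\le C'\delta^{-1}\log^2n$. For the largest allowed $\delta$, this is $O((b+\log n)\log^3n)$.
\end{theorem}

\begin{proof}
Put $\lambda=\log n$, $R=2\lceil8\lambda/\delta\rceil$ and $N=\lfloor n/R\rfloor-3$. It suffices to show that $\E_n[\hits]=O(\lambda R)$. If $N<2\lambda$, then $n<(2\lambda+4)R$ and there is nothing to prove. Otherwise let $k=\lfloor\log(N/\lambda)\rfloor$. Since $n/R<N+4\le2N$,
\[
1\le k\le\lambda,\qquad \frac\lambda N\le2^{-k}\le\frac{2\lambda}N\le\frac{4\lambda R}n .
\]
Let $t_1<t_2<\cdots$ be the positions of the marked tokens in $y_1,y_2,\dots$, where we extend the sequence by independent tokens so that all $t_g$ exist. With $t_0=0$, the $g$-th \emph{segment} is $\{t_{g-1}+1,\dots,t_g\}$. The segment lengths are independent and geometric with parameter $\delta$. A split $s$ \emph{passes} a segment if the sum of $\bar w_{s+t}\,\bar y_t$ over $t$ in the segment is even. By the definition of the automaton,
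\[
\mu_s\ge t_k\quad\Longleftrightarrow\quad s+2t_k+2\le n\ \text{ and $s$ passes segments }1,\dots,k .
\]

\emph{Step 1: some split passes $k$ segments.} Let $\mathcal E$ be the event that $t_k\le R$ and $\max_s\mu_s\ge t_k$. The number of marks among the last $R$ tokens is binomial with mean at least $16\lambda$. By the Chernoff bound, $\Prob(t_k>R)\le\exp(-2\lambda)\le1/n$.

Fix the last $R$ tokens so that $t_k\le R$. The splits $R,2R,\dots,NR$ satisfy $s+2t_k+2\le n$, and they use disjoint sets of the remaining bits. Passing $k$ segments means satisfying $k$ homogeneous linear equations modulo $2$. So these splits pass independently, each with probability at least $2^{-k}$. They all fail with probability at most $\exp(-N2^{-k})\le1/n$. Hence $\Prob_n(\mathcal E)\ge1-2/n$.

\emph{Step 2: the parser cannot find such a split.} List the predicted spans that end before $n-R$, and define $\hat s_1,\dots,\hat s_n$ from them as in Case 2 of the proof of Theorem~\ref{thm:main}. Fix $u$. Condition on the marks of all tokens, with $t_k\le R$. The bits remain uniform and independent. Let $J$ be the set of segments among the first $k$ whose length is at least $\beta=b+3\lambda$.

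Use the protocol for the cut $c=n-t_k\ge n-R$. After it, Alice knows $\hat s_u$. Subdividing her inputs by this value, we partition the bit vectors into at most $n2^b$ rectangles, on each of which $\hat s_u$ is a constant $s$. If $s+2t_k+2>n$, then $\mu_s<t_k$ throughout the rectangle. Otherwise $\bar w_{s+1},\dots,\bar w_{s+t_k}$ belong to Alice and $\bar y_1,\dots,\bar y_{t_k}$ belong to Bob. In that case
\[
\mathbf 1[s\text{ passes every segment in }J]=2^{-|J|}\sum_{I\subseteq J}(-1)^{\sum_{t\in\bigcup I}\bar w_{s+t}\bar y_t}.
\]
For nonempty $I$, the exponent is an inner product of length at least $\beta$. By \eqref{eq:lindsey}, each rectangle $\mathcal R$ satisfies
\[
\Prob(\mathcal R,\ \mu_{\hat s_u}\ge t_k)\le2^{-|J|}\,\Prob(\mathcal R)+2^{-\beta/2}\sqrt{\Prob(\mathcal R)} .
\]
Sum over the rectangles and apply Cauchy--Schwarz. Given the marks, $\mu_{\hat s_u}\ge t_k$ has probability at most
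\[
2^{-|J|}+\sqrt{n2^{b-\beta}}=2^{-|J|}+1/n .
\]
A segment is shorter than $\beta$ with probability at most $\delta\beta\le1/\lambda$. Hence $\E\,2^{-|J|}\le2^{-k}(1+1/\lambda)^k\le3\cdot2^{-k}$, and
\[
\Prob_n(t_k\le R,\ \mu_{\hat s_u}\ge t_k)\le\frac{12\lambda R+1}n .
\]

\emph{Step 3: counting.} By (Z2), at most $2R+3$ spans of a parse end at or after $n-R$. On $\mathcal E$, every other recovered span corresponds to its own index $u$ with $\hat s_u\in A$, and so with $\mu_{\hat s_u}\ge t_k$. The complement of $\mathcal E$ contributes at most $2$. Altogether,
\[
\E_n[\hits]\le(2R+3)+(12\lambda R+1)+2=O(\lambda R).\qedhere
\]
\end{proof}

\begin{remark}
The bound is optimal up to a polylogarithmic factor. With four terminals, bandwidth $b$ allows look-ahead $\lfloor b/2\rfloor$. By Theorem~\ref{thm:positive}(a), this recovers $\min(\lfloor b/2\rfloor+1,n-1)$ constituents under any rule probabilities.
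\end{remark}

\begin{remark}
The conditioning on length can again be removed. Fix $b$, let $q=1-1/\nu$, and take the largest $\delta$ allowed at length $\nu^2$. As $\nu\to\infty$, the length lies in $[\sqrt\nu,\nu^2]$ with probability tending to $1$. So the expected F1 tends to $0$, uniformly over parsers that have bandwidth $b$ at every length.
\end{remark}

\section{The Probability of Exact Recovery}\label{sec:exact}

We finish by showing that the base $4$ in Theorem~\ref{thm:positive}(b) is optimal. The construction nests many copies of the device of \citet{li2021}, in which a late terminal names the shape of an early constituent.

\begin{theorem}[Optimal rate for exact recovery]\label{thm:exact}
For every $1<\theta<4$, there are a constant $m$ and an unambiguous PCFG with arbitrarily long sentences such that, for every sentence length $n$:
\begin{enumerate}
\item[(a)] a parser with look-ahead $L<n$ returns the parse with $\Prob_n$-probability at most $m\,\theta^{-(n-L)}$;
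\item[(b)] a parser with bandwidth $b$ returns the parse with $\Prob_n$-probability at most $m\,2^b\theta^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $m=\frac1k\binom{2k-2}{k-1}$ binary trees with $k$ leaves. Since $m^{1/(k+1)}\to4$, we can fix $k$ with $m\ge\theta^{k+1}$. Take a terminal $a$. For each such tree $\tau$, take a terminal $c_\tau$ and a non-terminal $B_\tau$ whose only derivation yields $a^k$ and has shape $\tau$. Add the rules
\[
X\to B_\tau\,(X\,c_\tau),\qquad X\to B_\tau\,c_\tau,
\]
each with probability $1/(2m)$, using auxiliary symbols as in Section~\ref{sec:family}. The start symbol has the same right-hand sides and probabilities as $X$.

A sentence of length $n=(k+1)h$ has the form $a^{kh}c_{\tau_h}\dots c_{\tau_1}$. It has one parse, in which the $g$-th block of $k$ tokens has shape $\tau_g$. Under $\Prob_n$, the shapes are independent and uniform.

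For (a), let $g=\lfloor(n-L-1)/(k+1)\rfloor$, so that $g\ge(n-L)/(k+1)-1$. The spans predicted inside the first $g$ blocks depend only on the first $gk+1+L\le n-g$ tokens. These tokens are independent of $\tau_1,\dots,\tau_g$. The success probability is therefore at most $m^{-g}\le m\,\theta^{-(n-L)}$.

For (b), cut at $c=kh$. Alice's input is constant, so the spans predicted inside the first $h-1$ blocks take at most $2^b$ values. The success probability is at most $2^bm^{-(h-1)}\le m\,2^b\theta^{-n}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Limited context can cost a parser almost the whole tree, even when the grammar is small and known. With look-ahead $L\le n-2$, the worst-case F1 score at length $n$ is $\Theta((L+1)/n)$, and one fixed PCFG attains this rate for all $L$ and all even $n$. Reading in both directions helps, in the worst case, only in proportion to the number of bits passed between the two sides, up to logarithmic factors.

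Some gaps remain. Theorem~\ref{thm:bandwidth} loses a polylogarithmic factor, and its rule probabilities depend on $b$ and $n$. We do not know whether a single PCFG forces vanishing F1 for every bandwidth $b=o(n)$. For a fixed unambiguous grammar, Theorem~\ref{thm:unamb} matches Theorem~\ref{thm:positive}(a) only when $L=\Omega(\sqrt n)$. Finally, our bounds do not constrain chart parsers such as that of \citet{kim2019}, or models with unrestricted bidirectional attention, because these can pass at least linearly many bits across a position.

\end{document}
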